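# The parallel depth of KV cache compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A KV cache compressor can improve on random sampling by preserving chosen features of the cache exactly while remaining unbiased in every other direction. Known procedures with this guarantee delete tokens one at a time, so their parallel depth grows at least linearly in the number $d$ of protected features. We show that this is avoidable. Our algorithm reduces $n$ weighted tokens to $K$, is unbiased, preserves any $d<K$ features exactly, and has variance of the optimal order $1/(K-d)$. Its arithmetic depth is $\tilde O(\min\{K/(K-d),\sqrt K\})$, independently of the weights and of the conditioning of the features. The depth is therefore polylogarithmic even when $d=0.99K$. For $d$ below a small multiple of $K/\log K$, halving a cache takes only $O(\log\log K)$ rounds of linear algebra. As a result, both causal prefill compression with exact protection and query-aware compression at the minimax rate have polylogarithmic depth. At $K=d+1$ we obtain Carathéodory's theorem in depth $\tilde O(\sqrt d)$, which to our knowledge is the first sublinear bound for arbitrary real inputs.

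## 1 Introduction

Long prompts are affordable for Transformers because prefill processes all positions in parallel. A method that compresses the key–value (KV) cache during prefill should keep this parallelism. Its *depth*, the length of its longest chain of dependent operations, matters alongside its accuracy.

Haverbeck et al. [1] reduce causal KV compression to a local subroutine that replaces $2K$ weighted tokens by $K$. This *reducer* should be unbiased, should have no more than Monte Carlo variance, and should protect the mean of a feature map $\Phi$ with values in $\mathbb R^d$. A parallel scan lifts any such reducer to the whole prompt. If the protection is exact, the attention error depends only on what $\Phi$ fails to explain.

They give two reducers. The first protects $\Phi$ exactly, using a rounding walk that fixes one coordinate at a time. They note that this walk is sequential, and for their experiments they turn to a second reducer, based on clustering. Clustering is parallel, but it can lose the benefit of protection once $d$ is of order $\log K$ (Proposition 4.6). Their query-aware rate, on the other hand, comes from protecting a constant fraction of $K$ features. This leaves a question about the task itself: *How much sequential computation does exact protection require?*

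We show that polylogarithmic depth suffices whenever $d\le(1-\varepsilon)K$. The difficulty is that many weights must land exactly on zero at the same time, while no weight becomes negative and every linear constraint continues to hold. We sample many directions that each delete one token, and modify them so that no direction moves a weight that another direction moves substantially. They can then be followed simultaneously.

We make four contributions. **(1)** We construct an exact reducer for every $d<K$, with variance of optimal order and depth $\tilde O(\min\{K/(K-d),\sqrt K\})$. **(2)** We deduce a parallel Carathéodory theorem. **(3)** We give a simpler reducer with $O(\log\log K)$ rounds for moderately many features. **(4)** We attain the exact-protection causal guarantee and the query-aware minimax rate of [1] in polylogarithmic depth.

## 2 Related work

Unbiased rounding under linear constraints is the basis of the cube method [2]. Bansal's walk [3] adds covariance control and underlies the exact reducer of [1]. Wang and Li [4] study the sharp covariance bound for such reweightings, and Neumayer, Schäfer and Ullrich [5] study optimal positive quadrature. Our contribution concerns depth, and we claim no novelty for the order of the variance.

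Even without unbiasedness, the fast Carathéodory algorithms we know of group atoms or accelerate the linear algebra, but retain a chain of order $d$ dependent eliminations in the worst case [6, 7, 8, 9]. Interior-point iteration bounds depend on the numerical data. Fast partial-colouring methods [10, 11] fix many coordinates at once, but enforce the balancing constraints only approximately.

The closest idea to ours comes from parallel algorithms for planar matching, which approach a vertex of the matching polytope along many disjoint cycles at once [12, 13]. There the graph supplies non-interacting directions. We construct them for an arbitrary constraint matrix. The balance that produces $\sqrt K$ resembles that of Karp, Upfal and Wigderson [14], whose independence oracle would here be a linear program. We normalize the constraints with the John ellipsoid iteration of [15]. Our second reducer adds an exact correction to Talagrand's halving by random signs [16], using a regularized form of the Lewis weight iteration of [17].

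## 3 Problem setup

### 3.1 Attention error under reweighting

We use the framework of [1]. A cache is a finitely supported probability measure $P$ on key–value pairs with $\|v\|\le V$. For the Gaussian kernel $\kappa$ of [1], let

$$
\alpha(q,k)=\frac{\kappa(q,k)}{\int\kappa(q,k')\,dP},\qquad \operatorname{Att}(q\mid P)=\int\alpha(q,k)\,v\,dP .
$$

Under a query distribution $\nu$, the error of a summary $\hat P$ is $\mathcal E_{P,\nu}(\hat P)=\mathbb E_{q\sim\nu}\|\operatorname{Att}(q\mid P)-\operatorname{Att}(q\mid\hat P)\|^2$. The *response profile* of a token is the element

$$
\Gamma_P(k,v):\ q\mapsto\bigl(\alpha(q,k)(v-\operatorname{Att}(q\mid P)),\ V(\alpha(q,k)-1)\bigr)
$$

of $L_2(\nu)$. It has mean zero under $P$, and its covariance is denoted $\Sigma_{P,\nu}$. By [1, Appendix B], every $\hat P$ supported on $\operatorname{supp}P$ satisfies

$$
\mathcal E_{P,\nu}(\hat P)\le16\,\Bigl\|\int\Gamma_P\,d(\hat P-P)\Bigr\|^2. \tag{1}
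$$

### 3.2 Exact reducers

> **Problem statement I (Exact reduction).** Given a probability vector $w\in\mathbb R^n$, features $\Phi_1,\dots,\Phi_n\in\mathbb R^d$, and a budget $K$ with $d<K<n$, sample a probability vector $\hat w$ with at most $K$ nonzero entries such that
>
> **(i)** $\mathbb E\hat w=w$;
>
> **(ii)** $\sum_j\hat w_j\Phi_j=\sum_jw_j\Phi_j$ almost surely;
>
> **(iii)** $\operatorname{Var}\bigl(\sum_j\hat w_jf_j\bigr)\le\gamma\sum_jw_jf_j^2$ for every $f\in\mathbb R^n$.

We call a solution an *exact reducer with variance factor $\gamma$*. By (ii), subtracting an affine function of $\Phi$ from $f$ does not change the error. Applying (iii) coordinatewise therefore gives, for every Hilbert-valued $\Psi$,

$$
\mathbb E\Bigl\|\sum_j(\hat w_j-w_j)\Psi_j\Bigr\|^2\le\gamma\inf_{L\text{ linear}}\operatorname{tr}\operatorname{Cov}_w(\Psi-L\Phi). \tag{2}
$$

For $n\le2K$ and $\gamma\lesssim1/K$, an exact reducer is $(\Phi,0)$-admissible in the sense of [1].

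### 3.3 Measuring depth

We count exact real arithmetic, square roots, comparisons, and uniform or Gaussian random draws at unit cost. A *round* is a batch of independent matrix products, linear solves, kernel computations or Cholesky factorizations, together with sums, maxima and sampling.

Each of these operations has polylogarithmic depth, with work within polylogarithmic factors of its classical sequential cost [18, 19]. For Cholesky factorization, which also tests positive definiteness, one forms the Schur complement of the leading half and recurses on both halves in parallel.

**Notation.** The relation $\lesssim$ hides universal constants, and $\tilde O$ hides powers of the logarithm of the input size. We write $\operatorname{tail}_r(\Sigma)$ for the sum of all but the $r$ largest eigenvalues. For an input with $n$ atoms we fix

$$
s=\log(1000n),\qquad \ell=\lceil400s\rceil .
$$

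These two numbers stay fixed as atoms are deleted.

## 4 Exact reduction in few rounds

Our main result covers every budget that is feasible for general features.

**Theorem 4.1.** *For all $0\le d<K<n$, there is an exact reducer with variance factor $\gamma\lesssim1/(K-d)$ that uses, in expectation,*

$$
O\Bigl(\min\Bigl\{\frac K{K-d},\sqrt K\Bigr\}\log^6n\Bigr)
$$

*rounds and $\tilde O(n^3)$ work.*

The algorithm never returns an invalid output, although its running time is random. Taking $K=\lceil(1+\varepsilon)(d+1)\rceil$ or $K=d+1$ gives the following.

**Corollary 4.2 (Parallel Carathéodory theorem).** *Let a point of $\mathbb R^d$ be given as a convex combination of $n$ points, and let $0<\varepsilon\le1$. It can be rewritten as a convex combination of at most $\lceil(1+\varepsilon)(d+1)\rceil$ of them in expected depth $\tilde O(1/\varepsilon)$, and of at most $d+1$ of them in expected depth $\tilde O(\sqrt d)$.*

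The proofs for this section are in Appendices A–C.

### 4.1 Normalizing the feasible perturbations

Consider a current weight vector $w$ with $n$ positive entries, and let $m=n-d-1\ge1$ be its *excess*. A step replaces $w_j$ by $w_j(1+y_j)$, where

$$
\sum_jw_jy_j\,(1,\Phi_j)=0,\qquad y_j\ge-1. \tag{3}
$$

Atom $j$ is deleted when $y_j=-1$. The linear equations in (3) have a solution space of dimension at least $m$. We parametrize an $m$-dimensional subspace of it by $y_j=\langle a_j,x\rangle$ with $x\in\mathbb R^m$.

**Lemma 4.3.** *In $O(\log n)$ rounds, one can choose the coordinates on $\mathbb R^m$ and a probability vector $\pi\ge w/3$ so that*

$$
\|a_j\|\le1\ \text{ for all }j,\qquad \sum_j\pi_ja_ja_j^\top=\frac1{3m}I. \tag{4}
$$

A row $a_j$ drawn from $\pi$ is thus an isotropic direction. With constant probability, a move of constant length along it deletes an atom.

### 4.2 One step deletes many atoms

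Adding many such moves fails for two reasons.

First, each move may bring several weights almost to zero, so an arbitrarily small disturbance from another move can make one of them negative. We call the coordinates that a direction changes substantially its *bundle*. We project each direction so that it vanishes on the bundles of all the others. Bundles have expected size $\tilde O(n/m)$, so there is room for roughly $m^2/n$ directions.

Second, the projections add small corrections, which could accumulate on coordinates outside the bundles. We therefore use only a constant fraction of the directions for deletion. The amplitudes of the others are chosen by ridge regression to cancel the accumulated corrections.

> **Algorithm 1 (One trial of the batch step).** Set $b=\lfloor m^2/(n\ell^4)\rfloor$.
>
> 1. Draw rows $u_1,\dots,u_b$ independently from $\pi$. Let $N_i=\{j:|\langle a_j,u_i\rangle|>1/\ell\}$. Reject if $\sum_i|N_i|>m$.
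> 2. Let $c_i$ be the orthogonal projection of $u_i$ onto $\operatorname{span}\{a_j:j\in N_{i'},\ i'\ne i\}$, and let $z_i=u_i-c_i$.
> 3. Let $G=\{i:\|u_i\|^2\ge1/6,\ \|c_i\|\le1/\ell\}$. For $i\in G$, choose $j(i)$ maximizing $|\langle a_j,z_i\rangle|$ and set $\beta_i=\langle a_{j(i)},z_i\rangle$. Let $U,D,Z$ have columns $u_i/\beta_i,\ c_i/\beta_i,\ z_i/\beta_i$ for $i\in G$.
> 4. Let $H=I-(I+\ell D^\top D)^{-1}$. Put each $i\in G$ into $S$ independently with probability $1/8$. Reject unless $H_{SS}\prec I/2$.
> 5. Let $T=(I-H)_{GS}(I-H_{SS})^{-1}$. Draw uniform signs $\xi\in\{\pm1\}^S$, and set $x=ZT\xi$ and $y_j=\langle a_j,x\rangle$.
> 6. Accept $y$ if $\|y\|_\infty\le1$ and each of the values $+1$ and $-1$ occurs in at least $b/720$ coordinates.

The amplitude vector $T\xi$ minimizes $\|t\|^2+\ell\|Dt\|^2$ subject to $t_S=\xi$. Acceptance is invariant under $\xi\mapsto-\xi$, so repeating the trial until it accepts introduces no bias. When $b$ is small, we delete a single atom instead.

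**Proposition 4.4.** *Let $\bar b=\max\{1,b\}$. In an expected $O(\log n)$ rounds and $\tilde O(nm^2)$ work, one can sample $y$ such that:*

1. *(3) always holds, and $\mathbb Ey=0$;*
2. *the number of coordinates equal to $-1$ is always $\gtrsim\bar b$;*
3. *$\mathbb E\bigl(\sum_jw_jf_jy_j\bigr)^2\lesssim(\bar b/m^2)\sum_jw_jf_j^2$ for every $f$.*

Each deletion thus costs $O(1/m^2)$ in variance. Summing over $m\ge K-d$ gives the variance factor in Theorem 4.1.

### 4.3 Few features need only a few linear solves

When $d$ is smaller than $K$ by a logarithmic factor, bundles are unnecessary. One can assign random signs to a constant fraction of the atoms and repair the constraints with one weighted least-squares correction.

**Theorem 4.5.** *If $K\ge(d+1)\ell$, there is an exact reducer with variance factor $\gamma\lesssim1/K$ that uses an expected $O(\log(2n/K)\log\log n)$ rounds and $\tilde O(n(d+1)^2)$ work. All its linear systems have order at most $d+1$.*

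For $n=2K$, this is $O(\log\log K)$ rounds. Some linear algebra is unavoidable, since $\hat w-w$ is a nonzero vector in the kernel of the feature matrix.

### 4.4 The variance is optimal, and clustering is no substitute

**Proposition 4.6.** *Let $w$ be uniform on $2K$ atoms.*

1. *For every $d<K$, there are features for which every exact reducer has $\gamma\ge1/(8(K-d))$.*
2. *Suppose the features are unit vectors at pairwise distance at least $1$, as is possible in dimension $O(\log K)$. For every choice of clusters, the clustering reducer of [1] has expected squared feature error at least $1/(4K)$.*

In the second case, independent sampling has feature error at most $1/K$, and our reducers have feature error zero.

## 5 KV compression in polylogarithmic depth

The proofs for this section are in Appendix C.

### 5.1 Causal prefill with exact protection

Let the prompt have length $N$, with $N/K$ a power of two, and let $P_t$ be the measure of its first $t$ tokens. The scan of [1, Section 5] calls a reducer $O(N/K)$ times, in $O(\log(2N/K))$ parallel layers. It provides a $2K$-atomic summary $\hat P_t$ for each position. If the reducer is $(\Phi,0)$-admissible, their risk theorem gives, for every $t$ and $\nu$,

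$$
\mathbb E\,\mathcal E_{P_t,\nu}(\hat P_t)\lesssim\frac{\log(2+t/K)}K\inf_L\operatorname{tr}\operatorname{Cov}_{P_t}(\Gamma_{P_t}-L\Phi). \tag{5}
$$

**Corollary 5.1.** *Let $\Phi$ be a bounded feature map with $d\le K/2$. Given the token weights and features, summaries satisfying (5) can be computed in depth $(\log N)^{O(1)}$ and work $\tilde O(NK^2)$. If $K\ge(d+1)\lceil400\log(2000K)\rceil$, then $O(\log(2N/K)\log\log K)$ rounds and $\tilde O(N(d+1)^2)$ work suffice. The cost bounds hold with probability at least $1-1/N$.*

### 5.2 The query-aware rate

The query-aware compressor of [1] protects a leading eigenspace of $\Sigma_{P,\nu}$. Our reducer has room for twice as many features, so a Gaussian sketch can replace the eigendecomposition.

**Corollary 5.2.** *Let $K\ge7$, let $\nu$ be finitely supported, and suppose the response profiles are given. An unbiased $K$-atomic summary with*

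$$
\mathbb E\,\mathcal E_{P,\nu}(\hat P)\lesssim\frac{\operatorname{tail}_{\lfloor K/3\rfloor}(\Sigma_{P,\nu})}K
$$

*can be computed in expected polylogarithmic depth and polynomial work.*

## 6 Conclusion

Exact protection, unbiasedness and variance of optimal order are compatible with polylogarithmic depth, as long as the features leave a constant fraction of the budget unused. Without any slack, depth $\tilde O(\sqrt K)$ suffices. We prove no matching depth lower bound, and we leave open whether $K=d+1$ is possible in polylogarithmic depth.

The results are asymptotic. Our constants are too large to predict a speedup at present cache sizes, and we report no experiments. We work in exact arithmetic and do not analyse bit complexity or numerical stability.

## A The general reducer

We use two concentration bounds. Let $X_i$ be independent positive semidefinite matrices of order $p$, with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i\|\le\mu$. The matrix Chernoff inequality [20] gives $\mathbb P(\|\sum_iX_i\|\ge t)\le p\exp(((e-1)\mu-t)/R)$, and hence

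$$
\mathbb P\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge2\mu+Rs\Bigr)\le pe^{-s}. \tag{6}
$$

For uniform signs $\xi$, Hoeffding's inequality gives

$$
\mathbb P(|\langle h,\xi\rangle|>1)\le2e^{-s}\quad\text{whenever }\|h\|^2\le200/\ell. \tag{7}
$$

Within a step, $n$ denotes the current number of atoms, so $ne^{-s}\le1/1000$.

### A.1 Proof of Lemma 4.3

We follow [15]. For a probability vector $p$, let $M(p)=\sum_jp_ja_ja_j^\top$ and $\sigma_j(p)=a_j^\top M(p)^{-1}a_j$. Start from the uniform vector $p^1$ and iterate

$$
p_j^{t+1}=p_j^t\,\sigma_j(p^t)/m .
$$

Since $\sum_jp_j\sigma_j(p)=m$, each iterate is a probability vector. It is positive on the nonzero rows, so $M(p^t)$ remains invertible.

Let $J=\lceil\log_2n\rceil$, and let $\bar p$ be the average of $p^1,\dots,p^J$. For $a_j\ne0$,

$$
\prod_{t=1}^J\frac{\sigma_j(p^t)}m=np_j^{J+1}\le n,
$$

so the geometric mean of the $\sigma_j(p^t)$ is at most $2m$. The function $1/\sigma_j(p)=\min\{x^\top M(p)x:\langle a_j,x\rangle=1\}$ is concave in $p$. Together with the arithmetic–geometric mean inequality, this gives $\sigma_j(\bar p)\le2m$.

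Set $\pi=(2\bar p+w)/3$ and choose coordinates in which $3mM(\pi)=I$. Since $3mM(\pi)\succeq2mM(\bar p)$, we have $\|a_j\|^2\le\sigma_j(\bar p)/(2m)\le1$. ∎

We record two consequences. A row $u$ drawn from $\pi$ satisfies $\|u\|\le1$ and $\mathbb E\|u\|^2=1/3$, so

$$
\mathbb P(\|u\|^2\ge1/6)\ge1/5. \tag{8}
$$

Also, $\sum_jw_ja_ja_j^\top\preceq I/m$. By Cauchy–Schwarz, the vector $h_f=\sum_jw_jf_ja_j$ satisfies

$$
\sum_jw_jf_jy_j=\langle h_f,x\rangle,\qquad\|h_f\|^2\le\frac1m\sum_jw_jf_j^2. \tag{9}
$$

### A.2 The batch step

**Lemma A.1.** *If $b\ge20000$, Algorithm 1 accepts with probability at least $1/30$. Conditionally on acceptance, $x$ is symmetric and $\mathbb E\,xx^\top\preceq980(b/m)I$.*

*Proof.* Note that $b\le m/\ell^4\le n$.

**Many directions survive the projection.** By (4) and Markov's inequality, $\mathbb E|N_i|\le n\ell^2/(3m)$. Line 1 therefore rejects with probability at most $bn\ell^2/(3m^2)\le1/(3\ell^2)<0.001$.

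Let $\Pi_i$ be the projector in line 2. It is independent of $u_i$, so

$$
\mathbb E\|c_i\|^2=\frac{\mathbb E\operatorname{rank}\Pi_i}{3m}\le\frac{bn\ell^2}{9m^2}\le\frac1{9\ell^2}.
$$

Here and below, we define the objects in lines 2–4 whether or not line 1 rejects. By (8) and Markov's inequality, $\mathbb P(i\in G)\ge1/5-1/9=4/45$. Since $|G|\le b$,

$$
\mathbb P(|G|\ge2b/45)\ge2/45. \tag{10}
$$

**Coordinates inside the bundles.** Let $i\in G$. Because $u_i$ is one of the rows,

$$
|\beta_i|\ge\langle u_i,z_i\rangle=\|u_i\|^2-\|c_i\|^2\ge1/7.
$$

For $j\notin N_i$, we have $|\langle a_j,z_i\rangle|\le2/\ell<1/7$. Hence $j(i)\in N_i$.

By construction, $z_i$ is orthogonal to every row in another bundle. In particular, $j(i)$ lies in no other bundle, so the indices $j(i)$ are distinct. Moreover, each row in a bundle has nonzero inner product with at most one column of $Z$. For every $t\in\mathbb R^G$, it follows that

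$$
\langle a_{j(i)},Zt\rangle=t_i\quad(i\in G),\qquad|\langle a_j,Zt\rangle|\le\|t\|_\infty\quad\Bigl(j\in\bigcup_{i\le b}N_i\Bigr). \tag{11}
$$

**The amplitudes.** Condition on the $u_i$. We have $0\preceq H\preceq I$ and $H\preceq\ell D^\top D$, so $H_{ii}\le49/\ell$. Apply (6), with $\mu=1/8$ and $R=49/\ell$, to

$$
\|H_{SS}\|=\Bigl\|\sum_{i\in S}H^{1/2}e_ie_i^\top H^{1/2}\Bigr\|.
$$

Since $1/4+49s/\ell<1/2$, line 4 rejects with probability at most $be^{-s}$.

Suppose it does not reject. Then

$$
T^\top(I+\ell D^\top D)T=(I-H_{SS})^{-1}\preceq2I,
$$

and consequently

$$
\|T\|^2\le2,\qquad\|DT\|^2\le2/\ell. \tag{12}
$$

The rows of $T$ indexed by $S$ form the identity matrix. For $i\in G\setminus S$, row $i$ is $-H_{iS}(I-H_{SS})^{-1}$, whose squared norm is at most $4(H^2)_{ii}\le4H_{ii}\le196/\ell$. Thus $t=T\xi$ satisfies $t_S=\xi$. By (7), $\|t\|_\infty\le1$ except with probability $2be^{-s}$.

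**Coordinates outside the bundles.** For fixed $j$, the variables $\langle a_j,u_i\rangle^2\mathbf 1\{j\notin N_i\}$ are independent, are bounded by $\ell^{-2}$, and have total mean at most $b/(3m)$. By (6), except with probability $ne^{-s}$, their sum is at most

$$
\frac{2b}{3m}+\frac s{\ell^2}\le\frac1\ell
$$

for every $j$. On this event, a row outside all bundles satisfies $\|U^\top a_j\|\le7/\sqrt\ell$. Using $Z=U-D$ and (12),

$$
\|(ZT)^\top a_j\|\le\|T\|\,\|U^\top a_j\|+\|DT\|\le8\sqrt{2/\ell}.
$$

By (7), all these coordinates satisfy $|y_j|\le1$ except with probability $2ne^{-s}$.

**Acceptance.** Suppose $|G|\ge2b/45$. The number of $i\in S$ receiving a given sign is binomial with mean $|G|/16\ge b/360$. It falls below $b/720$ with probability at most $e^{-b/2880}<0.001$. By (11), $y_{j(i)}=\xi_i$ for $i\in S$.

Subtracting all the failure probabilities from (10), the trial accepts with probability at least

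$$
\frac2{45}-0.001-3(n+b)e^{-s}-0.002\ge\frac1{30}.
$$

**Moments.** Replacing $\xi$ by $-\xi$ negates $x$ and preserves acceptance, which proves symmetry. For a fixed vector $h$, independence of $u_i$ and $\Pi_i$ gives

$$
\mathbb E\langle h,z_i\rangle^2=\mathbb E\langle(I-\Pi_i)h,u_i\rangle^2\le\frac{\|h\|^2}{3m}.
$$

Acceptance implies $H_{SS}\prec I/2$, an event determined before $\xi$ is drawn. Averaging over $\xi$ on that event and using (12),

$$
\mathbb E\bigl[\langle h,x\rangle^2\mathbf 1_{\rm accept}\bigr]\le2\,\mathbb E\|Z^\top h\|^2\le98\sum_{i=1}^b\mathbb E\langle h,z_i\rangle^2\le\frac{98b}{3m}\|h\|^2.
$$

Dividing by the acceptance probability completes the proof. ∎

### A.3 Proof of Proposition 4.4

**Large batches.** If $b\ge20000$, repeat Algorithm 1 until it accepts. Lemma A.1 and (9) give all three properties.

To compute the projections in line 2 together, use a binary tree on $\{1,\dots,b\}$. A node stores its directions and the rows of their bundles, all projected orthogonally to the bundles outside the node. To pass to a child, project the child's vectors orthogonally to the stored bundle rows of its sibling. Leaf $i$ then holds $z_i$.

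Each level contains at most $b+\sum_i|N_i|\le2m$ vectors in $\mathbb R^m$. The tree therefore takes $O(\log n)$ rounds and $\tilde O(m^3)$ work. The other lines take $O(1)$ rounds. They and Lemma 4.3 take $\tilde O(nm^2)$ work.

**Single deletions.** Suppose $b<20000$. Given $x_0\ne0$, let

$$
\rho_+=\max_j\langle a_j,x_0\rangle,\qquad\rho_-=-\min_j\langle a_j,x_0\rangle.
$$

Both are positive, because $\sum_jw_j\langle a_j,x_0\rangle=0$. Choose $x=x_0/\rho_-$ with probability $\rho_-/(\rho_++\rho_-)$, and $x=-x_0/\rho_+$ otherwise. Then $\min_jy_j=-1$, and

$$
\mathbb E[x\mid x_0]=0,\qquad\mathbb E[xx^\top\mid x_0]=\frac{x_0x_0^\top}{\rho_+\rho_-}.
$$

This gives properties 1 and 2. It remains to choose $x_0$.

If $m\ge800$, draw independent rows $u,u'$ from $\pi$ until both have squared norm at least $1/6$ and $\langle u,u'\rangle\le1/12$. Since $\mathbb E\langle u,u'\rangle^2=1/(9m)$, a trial succeeds with probability at least $1/25-16/m\ge1/50$. Take $x_0=u-u'$. Evaluating at the rows $u$ and $u'$ shows that $\rho_\pm\ge1/12$. Therefore

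$$
\mathbb E\,xx^\top\preceq144\cdot50\cdot\frac2{3m}I,
$$

and (9) gives property 3.

If $m<800$, take any $x_0\ne0$. The new weights $w'$ form a probability vector with mean $w$. Jensen's inequality gives $\operatorname{Var}(\sum_jw'_jf_j)\le\sum_jw_jf_j^2$, which is property 3 for bounded $m$. ∎

### A.4 Proof of Theorem 4.1

Apply Proposition 4.4 while more than $K$ atoms remain. Let $w^t,m_t,\bar b_t$ denote the weights and parameters before step $t$. The weights form a martingale with at most $n$ steps, and every step preserves mass and features. This proves (i) and (ii).

**Variance.** Set $\lambda_t=\bar b_t/m_t^2$, with $\lambda_t=0$ after termination. Every executed step has $m_t\ge K-d$ and $\bar b_t\lesssim m_t-m_{t+1}$. Every step except the last therefore satisfies

$$
\lambda_t\lesssim\frac1{m_{t+1}}-\frac1{m_t},
$$

and the last satisfies $\lambda_t\le1/m_t$. Hence $\sum_t\lambda_t\lesssim1/(K-d)$ on every execution.

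Martingale increments are orthogonal, $\lambda_t$ is determined before step $t$, and $w^t$ is the conditional mean of $\hat w$ at that time. Thus

$$
\operatorname{Var}\Bigl(\sum_j\hat w_jf_j\Bigr)\lesssim\mathbb E\sum_t\lambda_t\sum_jw_j^tf_j^2=\mathbb E\Bigl[\Bigl(\sum_t\lambda_t\Bigr)\sum_j\hat w_jf_j^2\Bigr]\lesssim\frac{\sum_jw_jf_j^2}{K-d}. \tag{13}
$$

**Rounds.** Consider the steps with $M/2<m_t\le M$, where $M$ is a power of two. At most $M+K$ atoms are present, so each step deletes $\gtrsim\max\{1,M^2/(\ell^4(M+K))\}$ of them. The number of these steps is

$$
\lesssim\min\{M,\ \ell^4(1+K/M)\}. \tag{14}
$$

Only $O(\log n)$ values of $M$ occur, and each is at least $K-d$. Distinguishing $M\le\sqrt K$ from $M>\sqrt K$ bounds (14) by $2\ell^4\min\{K/(K-d),\sqrt K\}$. Each step takes an expected $O(\log n)$ rounds, which proves the round bound.

**Work.** Compute an initial basis of $m$ feasible weight perturbations in $\tilde O(n^3)$ work. After deleting $g$ atoms, the perturbations in its span that vanish on those atoms form a space of dimension at least $m-g$. Selecting a basis of $m-g$ of them and rescaling its rows by the new weights takes $O(1)$ rounds and $\tilde O(nm^2)$ work. By (14), the total work at scale $M$ is $\tilde O(nM^2(1+K/M))=\tilde O(n^3)$. ∎

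## B The reducer for few features

This appendix proves Theorem 4.5. Consider a step with $n>K$ atoms. Let $g_j=w_j(1,\Phi_j)$, and work in the span of these vectors, of dimension $r\le d+1$.

### B.1 Computing the regression weights

For a positive vector $\omega$, define

$$
M(\omega)=\sum_j\frac{g_jg_j^\top}{\omega_j},\qquad F(\omega)_j=\max\Bigl\{r\Bigl(w_j+\frac1n\Bigr),\ \sqrt{g_j^\top M(\omega)^{-1}g_j}\Bigr\}.
$$

If two vectors agree coordinatewise within a factor $\lambda$, their images under $F$ agree within a factor $\sqrt\lambda$. The entries of $F(\mathbf 1)$ lie in $[1/n,2n]$. After $\lceil\log_2\log_2(2n)\rceil$ iterations from $\mathbf 1$, we therefore have a vector $\omega$ within a factor $2$ of $F(\omega)$.

Choose coordinates with $M(\omega)=I$. Then

$$
\omega_j\ge rw_j,\qquad\|g_j\|\le2\omega_j,\qquad\sum_j\omega_j\le8r. \tag{15}
$$

For the last inequality, $\omega_j\le2F(\omega)_j$ implies $\omega_j\le2r(w_j+1/n)+4\|g_j\|^2/\omega_j$, and $\sum_j\|g_j\|^2/\omega_j=r$.

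### B.2 Deleting a constant fraction of the atoms

Let $\eta=16r/n\le16/\ell$. By (15), at least $n/2$ indices have $\omega_j\le\eta$. Put each of them into $S$ independently with probability $1/8$, and let $M_S=\sum_{i\in S}g_ig_i^\top/\omega_i$. Reject unless $M_S\prec I/2$. The summands have norm at most $4\eta$, so by (6) rejection has probability at most $re^{-s}$.

Draw uniform signs $\xi$ on $S$ and set

$$
x=(I-M_S)^{-1}\sum_{i\in S}\xi_ig_i,\qquad
y_j=\begin{cases}\xi_j,&j\in S,\\-\langle g_j,x\rangle/\omega_j,&j\notin S.\end{cases}
$$

Then $\sum_jy_jg_j=0$. Accept if $\|y\|_\infty\le1$ and each sign occurs at least $n/64$ times in $\xi$. An accepted $y$ is symmetric, satisfies (3), and deletes at least $n/64$ atoms.

Since $\sum_{i\in S}g_ig_i^\top\preceq\eta M_S\preceq\eta I/2$, we have $\mathbb E_\xi xx^\top\preceq2\eta I$. For $j\notin S$, the coordinate $y_j$ is therefore a linear form in $\xi$ whose coefficients have squared norm at most $8\eta\le128/\ell$, so (7) applies. Each sign count is binomial with mean at least $n/32$, and $n>\ell>2700$. The trial thus accepts with probability at least

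$$
1-3ne^{-s}-2e^{-n/256}\ge0.99.
$$

For the variance, write

$$
\sum_jw_jf_jy_j=\sum_{i\in S}w_if_i\xi_i-\langle h,x\rangle,\qquad h=\sum_{j\notin S}\frac{w_jf_jg_j}{\omega_j}.
$$

By (15), $w_i\le16/n$ on $S$, and $\|h\|^2\le\sum_jw_j^2f_j^2/\omega_j\le r^{-1}\sum_jw_jf_j^2$. The second moments of the two terms over $\xi$ are thus at most $16/n$ and $32/n$ times $\sum_jw_jf_j^2$. Conditionally on acceptance, the step has variance $\lesssim n^{-1}\sum_jw_jf_j^2$.

### B.3 Iterating

Repeat the step until at most $K$ atoms remain. The support sizes $n_t$ shrink by a factor of at most $63/64$ per step. Hence there are $O(\log(2n/K))$ steps, and $\sum_t1/n_t\le64/K$ on every execution. The argument of (13), with $\lambda_t=1/n_t$, gives $\gamma\lesssim1/K$. Each step takes an expected $O(\log\log n)$ rounds, each with $\tilde O(n(d+1)^2)$ work. ∎

## C Remaining proofs

**Proof of Proposition 4.6.** For part 1, let the features be the indicators of $d$ distinct atoms. These atoms must keep their weights. The other $2K-d$ atoms have total mass $\mu\ge1/2$, which must be placed on at most $K-d$ of them. Therefore

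$$
\|\hat w-w\|^2\ge\mu^2\Bigl(\frac1{K-d}-\frac1{2K-d}\Bigr)\ge\frac1{8(K-d)}.
$$

Summing (iii) over the coordinate vectors $f$ gives $\mathbb E\|\hat w-w\|^2\le\gamma$.

For part 2, the clustering reducer fills $K$ slots of weight $1/K$ independently. Slot $a$ selects atom $i$ with probability $X_{ai}$, where $\sum_aX_{ai}=1/2$. In particular, $X_{ai}\le1/2$. The feature variance in slot $a$ is

$$
\frac12\sum_{i,j}X_{ai}X_{aj}\|\Phi_i-\Phi_j\|^2\ge\frac12\Bigl(1-\sum_iX_{ai}^2\Bigr)\ge\frac14.
$$

Summing over slots and dividing by $K^2$ gives the claim. ∎

**Proof of Corollary 5.1.** For $d\le K/2$, Theorem 4.1 and (2) give a $(\Phi,0)$-admissible reducer, so (5) holds. Under the stronger hypothesis, the same is true of Theorem 4.5.

The whole scan contains $O(N)$ deletion steps, and every trial succeeds with probability at least $1/50$. Run the trials of each step in parallel batches of size $C\log N$, and take the first accepted trial. This does not change the output distribution. For a sufficiently large constant $C$, every first batch succeeds with probability at least $1-1/N$. Multiplying the reducer's rounds by the number of layers, and its work by the number of calls, gives the stated bounds. ∎

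**Proof of Corollary 5.2.** Identify the response profiles isometrically with Euclidean vectors $\Gamma_j$, and let $X$ have rows $\sqrt{w_j}\,\Gamma_j^\top$. Then $X^\top X=\Sigma_{P,\nu}$. Set $r=\lfloor K/3\rfloor$ and $d=2r+1$. Draw a standard Gaussian matrix $\Omega$ with $d$ columns, and take $\Phi_j=\Omega^\top\Gamma_j$.

Let $\Pi$ project onto the column space of $X\Omega$. The second-moment bound for the Gaussian range finder [21, proof of Theorem 10.5] gives

$$
\mathbb E\inf_L\operatorname{tr}\operatorname{Cov}_w(\Gamma-L\Phi)=\mathbb E\|(I-\Pi)X\|_F^2\le\Bigl(1+\frac r{d-r-1}\Bigr)\operatorname{tail}_r(\Sigma_{P,\nu})=2\operatorname{tail}_r(\Sigma_{P,\nu}).
$$

Since $K-d\ge K/6$, Theorem 4.1 protects these features in polylogarithmic depth with $\gamma\lesssim1/K$. Combining (1) and (2), conditionally on $\Omega$, completes the proof. ∎
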